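\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\est}[1]{\breve\beta^{(#1)}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\begin{document}

\title{Batch-Uniform Error Bounds for the Renewable Lasso:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the gradient-enhanced renewable lasso of \citet{gao} for high-dimensional generalized linear models. First, for a single machine, we give a short proof of their main theorem, which says that the estimator attains the offline $\ell_1$ and $\ell_2$ rates with constants free of the batch index. One uniform bound on the batch Hessians controls both the curvature of the surrogate loss and the error inherited from earlier batches, and the only concentration result used is the scalar Bernstein inequality. The proof also gives more. The scaling condition of the original theorem is not needed, an average of order $s\log p$ observations per batch suffices for $s$-sparse parameters in dimension $p$, and the bounds hold over an infinite stream. We then turn to the distributed estimator. We show by an example that its stated guarantee can fail when batch sizes grow abruptly, and we prove a corrected version by the same argument.
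\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and literature review}

Many data sets are collected as a stream of batches that cannot all be kept, so an estimator has to be refreshed from the newest batch and a few stored summaries. For generalized linear models (GLMs), \citet{luosong} proposed renewable estimation, in which a quadratic function stands in for the discarded batches. \citet{luo} combined this idea with the lasso penalty. Their error bounds carry a factor that grows exponentially with the number of batches.

\citet{gao} removed this factor by keeping the linear term in the Taylor expansion of every old batch. Their main result, Theorem~1, shows that the resulting estimator matches the rates of the offline lasso at every update. \citet{ham} independently studied the same surrogate, written recursively, for general M-estimation. (Their Remark~2 reports related bounds in contemporaneous work of Liu and coauthors, which we have not examined.) The construction has also been used for trace regression \citep{peng} and smoothed quantile regression \citep{weng}.

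When the data are spread over several machines, sending Hessian matrices is expensive. A common remedy is to collect gradients from all machines and take the curvature from one of them \citep{jordan}. \citet{gao} developed a renewable version of this strategy as well.

\subsection{Motivation and contributions}

The analyses of \citet{gao}, \citet{ham} and \citet{weng} follow a common plan. The accumulated Taylor remainder is shown to be smaller than the tuning parameter in the $\ell_\infty$ norm. This places the error in the usual cone, where restricted strong convexity applies. In \citet{gao} the plan takes five steps. Besides a score bound, it needs three lemmas on the design: a bound on the largest covariate entry, a truncated restricted strong convexity bound, and an upper restricted eigenvalue bound. The last two rest on results of \citet{loh}. \citet{ham} work on a restricted strong convexity event and a restricted Lipschitz Hessian event, which are verified separately. In all three papers the $\ell_\infty$ step requires a sample size at least quadratic in the sparsity.

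We make two contributions.
(1) We give a simpler proof of Theorem~1 of \citet{gao}, under weaker conditions. The curvature of the surrogate is a sum of batch Hessians, and the Taylor remainder of a batch is a difference of two of its Hessians applied to an earlier error. It is therefore enough to know that the Hessians near the true parameter are close to the Fisher information, up to a small constant, in a suitable norm. This one fact replaces the three design lemmas, and we prove it by convexity and a union bound. The induction then consists of one Taylor expansion. It uses no cone condition, no optimality equations and no $\ell_\infty$ bound on the remainder.
(2) We apply the same argument to the distributed estimator. Here one extra condition on the size of the master's batch appears. An example shows that Theorem~2 of \citet{gao} is false without some additional condition.

Several of our devices are borrowed. Locating the minimizer of a convex function by inspecting a sphere around the truth is classical; see \citet{vdg} and \citet{negahban}, and see \citet{lecue} for localization on the intersection of two balls. Passing from an $\ell_1$--$\ell_2$ ball to a convex hull of sparse vectors appears in \citet{loh}, \citet{plan} and \citet{rudelson}, and our rounding argument is a variant of Maurey's empirical method. Uniform convergence of Hessians is studied in \citet{mei}. The telescoping bound in \eqref{eq:sum} is familiar from online learning \citep{auer}. \citet{gao} use a form of it, taken from \citet{luo}, in their distributed proof, where they also compare Hessians with the Fisher information entry by entry. What we add is the use of a single Hessian bound for the whole recursion, together with a convex majorant that makes this bound elementary.

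\subsection{Notations and organization}

Throughout, $p\ge2$ is the dimension and $s\in\{1,\ldots,p\}$ is the sparsity. For $v\in\R^p$ and $A\in\R^{p\times p}$, let
\[
\dn{v}:=\max\{\|v\|_2,\ \|v\|_1/\sqrt s\},\qquad
\cU:=\{v:\dn{v}\le1\},\qquad
\dn{A}:=\sup_{u,v\in\cU}u^\top Av .
\]
Thus $|u^\top Av|\le\dn{A}\dn{u}\dn{v}$. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and $a\vee b$ and $a\wedge b$ for the maximum and minimum. The letters $C$ and $c$ stand for positive constants that may change from place to place.

Section~\ref{sec:online} states the main theorem and compares it with the original. Section~\ref{sec:dist} treats the distributed estimator, and Section~\ref{sec:end} closes with some comments. The proofs are in the appendix. Sections~\ref{app:lem} and~\ref{app:main} contain the complete proof of the main theorem.

\section{Gradient-enhanced renewable estimation}\label{sec:online}

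The observations $(x_i,y_i)$ are independent copies of a pair $(x,y)\in\R^p\times\R$. Given $x$, the response has density $\exp\{y\theta-g(\theta)\}$ with respect to a fixed measure, where $\theta=x^\top\beta_0$ and $\beta_0$ has $s$ nonzero entries. In particular $g''\ge0$. For a set $\cD$ of observations, put
\[
\cL_{\cD}(\beta):=\sum_{i\in\cD}\{g(x_i^\top\beta)-y_ix_i^\top\beta\},
\qquad\text{so that}\qquad
\nabla^2\cL_{\cD}(\beta)=\sum_{i\in\cD}g''(x_i^\top\beta)x_ix_i^\top .
\]
The $b$-th batch $\cD_b$ has size $n_b\ge1$ and loss $\cL_b:=\cL_{\cD_b}$, and $N_b:=n_1+\cdots+n_b$. The estimator of \citet{gao} is defined recursively by
\begin{equation}\label{eq:est}
\est b\in\argmin_{\beta\in\R^p}\{F_b(\beta)+\lambda_b\|\beta\|_1\},\qquad
\lambda_b:=C_\lambda\sqrt{\frac{\log(p\vee N_b)}{N_b}},
\end{equation}
with the surrogate loss
\begin{equation}\label{eq:sur}
N_bF_b(\beta):=\cL_b(\beta)+\sum_{j=1}^{b-1}\Big\{\beta^\top\nabla\cL_j(\est j)
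+\frac12(\beta-\est j)^\top\nabla^2\cL_j(\est j)(\beta-\est j)\Big\}.
\end{equation}
For $b=1$ this is the ordinary lasso. We use the same two assumptions as \citet{gao}.

\begin{assumption}\label{a1}
There are constants $\sigma_x,k_1>0$ such that $\|x^\top v\|_{\psi_2}\le\sigma_x$ and $\E(x^\top v)^2\ge k_1$ whenever $\|v\|_2=1$.
\end{assumption}

\begin{assumption}\label{a2}
There is a constant $L_g$ with $g''\le L_g$ and $|g'''|\le L_g$ on $\R$, and $\inf_{|t|\le\tau}g''(t)>0$ for every $\tau<\infty$.
\end{assumption}

Constants may depend on $\sigma_x$, $k_1$, $g$ and an upper bound for $\|\beta_0\|_2$. The last dependence is also present in \citet{gao}, through the quantity $m_0$ in their Lemma~2. No constant depends on $p$, $s$, the batch sizes or the number of batches.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a2}, fix a sufficiently large constant $C_\lambda$. There are constants $C_0,C,c>0$, with $C_0$ depending also on $C_\lambda$, for which the following is true. Let $B\le\infty$ and suppose that
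\begin{equation}\label{eq:size}
N_b\ge C_0\,b\,s\log p\qquad\text{for all }b\le B .
\end{equation}
Then, with probability at least $1-\sum_{b=1}^B\{(p\vee N_b)^{-2}+e^{-cN_b}\}$, the minimizers in \eqref{eq:est} exist, and every choice of them satisfies
\begin{equation}\label{eq:rates}
\|\est b-\beta_0\|_2\le C\sqrt s\,\lambda_b,\qquad
\|\est b-\beta_0\|_1\le Cs\lambda_b\qquad\text{for all }b\le B .
\end{equation}
\end{thm}

\begin{rmk}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{gao}. That theorem assumes $n_b\gtrsim s\log p$ for every $b$, where the implied constant must be large for their Lemma~2 to apply. This gives \eqref{eq:size}. It further assumes
\begin{equation}\label{eq:old}
\max_{2\le b\le B}\frac{s\log(p\vee N_b)\{1+\log(N_{b-1}/N_1)\}}{\sqrt{N_b}}=o(1),
\end{equation}
which we do not use. Its conclusion is \eqref{eq:rates}, with $e^{-cn_b}$ in the failure probability where we have the smaller $e^{-cN_b}$. The exponent of $p\vee N_b$ is an unspecified constant there. Our exponent $2$ can be replaced by any constant by enlarging $C_\lambda$.
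\end{rmk}

\begin{rmk}
For batches of a common size $n$, condition \eqref{eq:old} forces $n\gg(s\log p)^2$, while \eqref{eq:size} reads $n\ge C_0s\log p$. Also, the original failure probability contains $Be^{-cn}$, so it becomes uninformative as $B\to\infty$ with $n$ fixed. Since the $N_b$ are distinct integers not smaller than $n_1$, ours is at most $2/(p\vee n_1)+Ce^{-cn_1}$ even for $B=\infty$.
\end{rmk}

\section{Distributed online estimation}\label{sec:dist}

Now let each batch be divided among $K\ge2$ machines. At time $b$ the master holds $m_b$ observations, with loss $\cM_b$. The other machines together hold $w_b$ observations, with total loss $\cW_b$. Thus $n_b=m_b+w_b$ and $\cL_b=\cM_b+\cW_b$. As before $N_b=n_1+\cdots+n_b$ for $b\ge1$, and we set $N_0:=m_1$.

The initial value $\est0$ minimizes $\cM_1(\beta)/m_1+\lambda_0\|\beta\|_1$. For $b\ge1$, the distributed estimator of \citet{gao} is given by \eqref{eq:est} with
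\begin{align}
N_bF_b(\beta):={}&\cM_b(\beta)+\beta^\top\nabla\cW_b(\est{b-1})\notag\\
&+\frac{w_b}{2m_b}(\beta-\est{b-1})^\top\nabla^2\cM_b(\est{b-1})(\beta-\est{b-1})\notag\\
&+\sum_{j=1}^{b-1}\Big\{\beta^\top\nabla\cL_j(\est j)
+\frac{n_j}{2m_j}(\beta-\est j)^\top\nabla^2\cM_j(\est j)(\beta-\est j)\Big\}.\label{eq:dsur}
\end{align}
Their Theorem~2 assumes that all local batch sizes are $\gtrsim s\log p$ and that
\begin{equation}\label{eq:dold}
\frac{s\log(p\vee m_1)\,w_1}{m_1\sqrt{N_1}}=o(1),\qquad
\max_{2\le b\le B}\frac{s\log(p\vee N_b)}{\sqrt{N_b}}
\Big\{\frac{w_b}{N_{b-1}}+1+\log\frac{N_{b-1}}{N_1}\Big\}=o(1).
\end{equation}
It asserts \eqref{eq:rates} with failure probability at most $\sum_{b=1}^B\{(p\vee m_b)^{-c}+(p\vee w_b)^{-c}\}$. These conditions allow a very large new batch to be processed with a Hessian computed from very few points, and then the conclusion can fail.

\begin{prop}\label{prop:ex}
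Take $K=B=p=2$, $\beta_0=(1,0)^\top$, $x\sim N(0,I_2)$ and $y\mid x\sim N(x^\top\beta_0,1)$. Let $m_1=w_1=t^4$, $m_2=t$ and $w_2=t^6$, where $t\to\infty$ through the integers. Then Assumptions~\ref{a1}--\ref{a2} and \eqref{eq:dold} hold, and all local batch sizes diverge. However, for every fixed $C_\lambda>0$, we have $\|\est2-\beta_0\|_2/\lambda_2\to\infty$ in probability.
\end{prop}

To repair the statement, we measure the growth of the stream by
\[
\gamma_b:=1\vee\frac{w_b^2}{N_bN_{b-1}} .
\]

\begin{thm}\label{thm:dist}
Under Assumptions~\ref{a1}--\ref{a2}, fix a sufficiently large constant $C_\lambda$ and then a sufficiently large constant $C_0$. Suppose that, for $1\le b\le B$,
\begin{equation}\label{eq:dsize}
m_b\wedge w_b\ge C_0\gamma_bs\log p,\qquad N_{b-1}\ge C_0\gamma_bs\log(p\vee N_{b-1}).
\end{equation}
Then the distributed estimators exist and satisfy \eqref{eq:rates} with probability at least
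\[
1-\sum_{b=0}^B(p\vee N_b)^{-2}-4\sum_{b=1}^B\exp\{-c(m_b\wedge w_b)/\gamma_b\}.
\]
\end{thm}

\begin{rmk}
Most of \eqref{eq:dsize} follows from the hypotheses of \citet{gao}. The second inequality follows from \eqref{eq:dold} if $\gamma_b>1$, and from \eqref{eq:small} below if $\gamma_b=1$. It covers the requirement on $m_1=N_0$. The requirement on $w_b$ holds because $w_b/\gamma_b\ge w_b\wedge N_{b-1}$. Hence the only new condition is $m_b\gtrsim\gamma_bs\log p$ for $b\ge2$. This too is automatic if $w_b=O(N_{b-1})$ for $b\ge2$, for instance if the batch sizes do not change over time.
\end{rmk}

\section{Conclusion and discussions}\label{sec:end}

We have derived the batch-uniform rates of the renewable lasso from one bound on the batch Hessians. Earlier errors need not enter an update at second order. It suffices that they enter linearly with a small coefficient, because a weighted average of the earlier rates is at most twice the current rate. This is why the scaling condition \eqref{eq:old} can be dropped.

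Some questions are left open. We do not know whether the average batch size in \eqref{eq:size} can be lowered once the first batch is large. The boundedness of $g''$ rules out Poisson regression. Finally, like the original theorems, ours concern deterministic tuning parameters and do not cover a data-driven choice.

\begin{thebibliography}{99}

\bibitem[Auer et al.(2002)]{auer}
Auer, P., Cesa-Bianchi, N. and Gentile, C. (2002). Adaptive and self-confident on-line learning algorithms. \emph{J. Comput. System Sci.} 64, 48--75.

\bibitem[Gao et al.(2026)]{gao}
Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

\bibitem[Ham et al.(2026)]{ham}
Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

\bibitem[Jordan et al.(2019)]{jordan}
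Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

\bibitem[Lecu\'e and Mendelson(2018)]{lecue}
Lecu\'e, G. and Mendelson, S. (2018). Regularization and the small-ball method I: sparse recovery. \emph{Ann. Statist.} 46, 611--641.

\bibitem[Loh and Wainwright(2012)]{loh}
Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 1637--1664.

\bibitem[Luo et al.(2023)]{luo}
Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. \emph{Electron. J. Stat.} 17, 3443--3471.

\bibitem[Luo and Song(2020)]{luosong}
Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. Ser. B} 82, 69--97.

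\bibitem[Mei et al.(2018)]{mei}
Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.

\bibitem[Negahban et al.(2012)]{negahban}
Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statist. Sci.} 27, 538--557.

\bibitem[Peng et al.(2026)]{peng}
Peng, L., Wang, Y., Liu, X. and Lian, H. (2026). Online inference of generalized high-dimensional trace regression with streaming data. arXiv:2612.04897.

\bibitem[Plan and Vershynin(2013)]{plan}
Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. \emph{Comm. Pure Appl. Math.} 66, 1275--1297.

\bibitem[Rudelson and Zhou(2013)]{rudelson}
Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} 59, 3434--3447.

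\bibitem[van de Geer(2008)]{vdg}
van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 614--645.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Weng et al.(2026)]{weng}
Weng, T., Guo, X. and Rao, H. (2026). Batch-stable estimation and inference for high-dimensional quantile regression with streaming data. arXiv:2612.21752.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplementary Material}
\section{Technical proofs}

\subsection{Some useful lemmas}\label{app:lem}

We use the following textbook facts \citep[Sections~2.5, 2.7 and 2.8]{vershynin}, in which $C$ is an absolute constant. First, $\E|X|^3\le C\|X\|_{\psi_2}^3$ and $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Second, if $\E e^{tX}\le e^{a^2t^2}$ for all $t$, then $\|X\|_{\psi_2}\le C|a|$. Third, Bernstein's inequality states that independent variables with $\|Z_i\|_{\psi_1}\le M$ satisfy
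\begin{equation}\label{eq:bern}
\mathbb P\Big\{\Big|\sum_{i=1}^N(Z_i-\E Z_i)\Big|>CM(\sqrt{Nt}+t)\Big\}\le2e^{-t},\qquad t>0 .
\end{equation}
Let $H:=\E\{g''(x^\top\beta_0)xx^\top\}$ be the Fisher information.

\begin{lem}[Information and score]\label{lem:basic}
There are constants $\kappa,C_1>0$ with the following properties.

(i) $H\succeq\kappa I_p$.

(ii) If $|\cD|=N\ge\log p$, then $\|\nabla\cL_\cD(\beta_0)\|_\infty\le C_1\sqrt{N\log(p\vee N)}$ with probability at least $1-(p\vee N)^{-2}$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:basic}.}
(i) Let $\theta=x^\top\beta_0$ and $\|v\|_2=1$. By H\"older's inequality,
\[
\E[(x^\top v)^2\mathbf 1\{|\theta|>\tau\}]\le\E[(x^\top v)^2|\theta|]/\tau\le C\sigma_x^3\|\beta_0\|_2/\tau\le k_1/2
\]
for a large constant $\tau$. Hence $v^\top Hv\ge(k_1/2)\inf_{|t|\le\tau}g''(t)=:\kappa$.

(ii) The residual $\xi:=y-g'(\theta)$ has $\E(\xi\mid x)=0$ and
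\[
\E(e^{t\xi}\mid x)=\exp\{g(\theta+t)-g(\theta)-tg'(\theta)\}\le e^{L_gt^2/2}.
\]
So each coordinate of $\nabla\cL_\cD(\beta_0)=-\sum_{i\in\cD}\xi_ix_i$ is a sum of independent centered variables of $\psi_1$ norm at most $C$. Apply \eqref{eq:bern} to the $p$ coordinates with $t=4\log(p\vee N)\le4N$, and note that $2pe^{-t}\le(p\vee N)^{-2}$.
\hfill$\Box$

\medskip
The next lemma is the core of the proof. For a set $\cD$ of observations, define
\[
d_r(\cD):=\sup_{\dn{\beta-\beta_0}\le r}\big\|\nabla^2\cL_\cD(\beta)-|\cD|H\big\|_\diamond .
\]

\begin{lem}[Uniform Hessian bound]\label{lem:hess}
Let $0<r\le1$, and let $\cD_1,\ldots,\cD_b$ be disjoint sets of observations whose total size $N$ satisfies $Nr^2\ge bs\log p$. Then, with probability at least $1-e^{-Nr^2}$,
\[
\sum_{j=1}^bd_r(\cD_j)\le C_2\,rN ,
\]
where the constant $C_2$ does not depend on $r$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:hess}.}
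We first show that $\cU$ lies in the convex hull of the finite set
\[
\cN:=\{z/\sqrt s:\ z\in\mathbb Z^p,\ \|z\|_1\le s,\ \|z\|_2\le2\sqrt s\}.
\]
By symmetry, it is enough to consider $v\in\cU$ with nonnegative entries. Split $\sqrt s\,v=a+f$ into its coordinatewise integer and fractional parts. Then $\|a\|_2\le\sqrt s$, and $f$ lies in the polytope $\{f'\in[0,1]^p:\sum_kf'_k\le s-\|a\|_1\}$. Since $s-\|a\|_1$ is an integer, each vertex $f'$ of this polytope is a $0$--$1$ vector, with at most $s-\|a\|_1$ ones. Hence $(a+f')/\sqrt s\in\cN$, which proves the claim. Moreover $|\cN|\le(2p+1)^s\le p^{3s}$, because each $z$ is a sum of $s$ vectors from $\{0,\pm e_1,\ldots,\pm e_p\}$.

Next, let $\phi(t):=2L_gr|t|^3/(1+r|t|)$. This function is convex, since $\phi''(t)=4L_g\{1-(1+r|t|)^{-3}\}\ge0$, and it satisfies
\begin{equation}\label{eq:phi}
L_gt^2\min(r|t|,1)\le\phi(t)\le2L_gt^2\min(r|t|,1).
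\end{equation}
For $\beta=\beta_0+rh$, Assumption~\ref{a2} gives $|g''(x_i^\top\beta)-g''(x_i^\top\beta_0)|\le L_g\min(r|x_i^\top h|,1)$. Using the lower bound in \eqref{eq:phi} at the largest of $|x_i^\top u|$, $|x_i^\top v|$ and $|x_i^\top h|$, we see that $u^\top\{g''(x_i^\top\beta)x_ix_i^\top-H\}v$ is at most
\[
Z_i(u,v,h):=u^\top\{g''(x_i^\top\beta_0)x_ix_i^\top-H\}v+\phi(x_i^\top u)+\phi(x_i^\top v)+\phi(x_i^\top h).
\]
This majorant is convex in each of $u$, $v$ and $h$ separately. Maximizing over one argument at a time therefore yields
\begin{equation}\label{eq:max}
d_r(\cD_j)\le\max_{u,v,h\in\cN}\sum_{i\in\cD_j}Z_i(u,v,h).
\end{equation}

Finally, fix one triple in $\cN^3$ for each $j$. The resulting $N$ variables $Z_i$ are independent, and the first term of each is centered. The points of $\cN$ have Euclidean norm at most $2$, so the upper bound in \eqref{eq:phi} gives $\|Z_i\|_{\psi_1}\le C$ and $\E Z_i\le Cr$. By \eqref{eq:bern} with $t=11Nr^2$, their sum exceeds $C_2rN$ with probability at most $2e^{-11Nr^2}$. There are at most $p^{9bs}$ choices of the triples, and $2p^{9bs}\le p^{10bs}\le e^{10Nr^2}$. A union bound and \eqref{eq:max} finish the proof.
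\hfill$\Box$

\begin{lem}[Localization]\label{lem:loc}
Let $F:\R^p\to\R$ be convex, $\lambda>0$ and $\rho:=10\sqrt s\,\lambda/\kappa$. Suppose that
\begin{equation}\label{eq:loc}
F(\beta_0+v)-F(\beta_0)\ge\frac\kappa2\|v\|_2^2-\frac\lambda2\|v\|_1-\frac{\kappa\rho^2}{60}
\qquad\text{whenever }\dn v=\rho .
\end{equation}
Then $G:=F+\lambda\|\cdot\|_1$ has a minimizer, and every minimizer $\beta$ satisfies $\dn{\beta-\beta_0}<\rho$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:loc}.}
Let $\dn v=\rho$ and $t:=\|v\|_2$. Then $\|v\|_1\ge\sqrt s(\rho-t)$. Since $\beta_0$ is $s$-sparse, $\|\beta_0+v\|_1-\|\beta_0\|_1\ge\|v\|_1-2\sqrt s\,t$. Substituting $\sqrt s\,\lambda=\kappa\rho/10$, we get
\[
G(\beta_0+v)-G(\beta_0)\ge\frac\kappa2t^2+\frac{\kappa\rho}{20}(\rho-t)-\frac{\kappa\rho}5t-\frac{\kappa\rho^2}{60}
=\frac\kappa2\Big(t-\frac\rho4\Big)^2+\frac{\kappa\rho^2}{480}>0 .
\]
By convexity, $G(\beta)>G(\beta_0)$ whenever $\dn{\beta-\beta_0}\ge\rho$. As $G$ is continuous, it attains its minimum, and it does so only inside this ball.
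\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $C_\lambda\ge2C_1$, and set $\epsilon:=\kappa/300$ and $r:=1\wedge(\epsilon/C_2)$. Write
\[
\rho_b:=\frac{10\sqrt s\,\lambda_b}{\kappa},\qquad
\Delta_b:=\est b-\beta_0,\qquad
S_b:=\sum_{j=1}^b\nabla\cL_j(\beta_0),\qquad
d_j:=d_r(\cD_j).
\]
We prove that $\dn{\Delta_b}\le\rho_b$ for all $b\le B$, which is \eqref{eq:rates} with $C=10/\kappa$.

\medskip\noindent
\textbf{Step 1 (the good event).}
Put $q:=N_b/(s\log p)\ge C_0\ge1$. Then $p\vee N_b\le qp^2$, and so
\begin{equation}\label{eq:small}
s\log(p\vee N_b)/N_b\le(2+2\log q)/q .
\end{equation}
We may thus choose $C_0\ge r^{-2}$ so large that $\rho_b\le r$ for all $b\le B$. By Lemmas~\ref{lem:basic} and~\ref{lem:hess}, the event
\begin{equation}\label{eq:event}
\|S_b\|_\infty\le N_b\lambda_b/2
\quad\text{and}\quad
T_b:=d_1+\cdots+d_b\le\epsilon N_b
\qquad\text{for all }b\le B
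\end{equation}
has at least the stated probability, with $c=r^2$. We work on this event from now on.

With $T_0:=0$, we have $d_j=T_j-T_{j-1}\le2\sqrt{\epsilon N_j}\,(\sqrt{T_j}-\sqrt{T_{j-1}})$. Since $\rho_j\sqrt{N_j}$ is nondecreasing in $j$, telescoping gives
\begin{equation}\label{eq:sum}
\sum_{j=1}^bd_j\rho_j\le2\rho_b\sqrt{\epsilon N_bT_b}\le2\epsilon N_b\rho_b .
\end{equation}

\noindent
\textbf{Step 2 (induction).}
Assume that $\dn{\Delta_j}\le\rho_j$ for $1\le j<b$, which is vacuous for $b=1$. By \eqref{eq:sur},
\[
N_b\nabla F_b(\beta_0)=S_b+\sum_{j=1}^{b-1}E_j\Delta_j,\qquad
E_j:=\int_0^1\nabla^2\cL_j(\beta_0+t\Delta_j)\,dt-\nabla^2\cL_j(\est j).
\]
Let $\dn v=\rho_b$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
N_b\{F_b(\beta_0+v)-F_b(\beta_0)\}=v^\top S_b+\sum_{j=1}^{b-1}v^\top E_j\Delta_j+\frac12v^\top Av,
\end{equation}
where $A:=\nabla^2\cL_b(\beta_0+t'v)+\sum_{j<b}\nabla^2\cL_j(\est j)$ for some $t'\in[0,1]$. Every Hessian here is evaluated within $\diamond$-distance $r$ of $\beta_0$. Hence
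\[
\dn{E_j}\le2d_j,\qquad \dn{A-N_bH}\le T_b\le\epsilon N_b .
\]
By \eqref{eq:event}, \eqref{eq:sum} and $H\succeq\kappa I_p$, the three terms of \eqref{eq:taylor} give
\[
F_b(\beta_0+v)-F_b(\beta_0)\ge-\frac{\lambda_b}2\|v\|_1-4\epsilon\rho_b^2+\Big(\frac\kappa2\|v\|_2^2-\frac\epsilon2\rho_b^2\Big).
\]
Since $5\epsilon=\kappa/60$, condition \eqref{eq:loc} holds. By Lemma~\ref{lem:loc}, $\est b$ exists and $\dn{\Delta_b}\le\rho_b$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:dist}}

Define $r$, $\rho_b$, $\Delta_b$ and $S_b$ as in Section~\ref{app:main}, but with $\epsilon:=\kappa/420$. Put $S_0:=\nabla\cM_1(\beta_0)$ and $r_b:=r/\sqrt{\gamma_b}$.

\medskip\noindent
\textbf{Step 1 (the good event).}
For large $C_0\ge r^{-2}$, \eqref{eq:dsize} and \eqref{eq:small} give $\rho_b\le r$ and $\rho_{b-1}\le r_b$ for $1\le b\le B$. Let $\cD$ be either the master's data or the pooled data of the other machines at time $b$. Apply Lemma~\ref{lem:hess} to the single set $\cD$, once with radius $r$ and once with radius $r_b$. Together with Lemma~\ref{lem:basic}, this shows that, with at least the stated probability,
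\[
d_r(\cD)\le\epsilon|\cD|,\qquad d_{r_b}(\cD)\le\epsilon|\cD|/\sqrt{\gamma_b}
\]
for all these sets, and $\|S_b\|_\infty\le N_b\lambda_b/2$ for $0\le b\le B$.

\medskip\noindent
\textbf{Step 2 (induction).}
The case $b=1$ of Section~\ref{app:main}, applied to $\cM_1$, gives $\dn{\Delta_0}\le\rho_0$. Assume that $\dn{\Delta_j}\le\rho_j$ for $0\le j<b$, and let $\dn v=\rho_b$. For the surrogate \eqref{eq:dsur}, the expansion \eqref{eq:taylor} holds with one more term, $v^\top E'\Delta_{b-1}$. Now $A=N_b\nabla^2F_b(\beta_0+t'v)$ and
\begin{align*}
E_j&=\int_0^1\nabla^2\cL_j(\beta_0+t\Delta_j)\,dt-\frac{n_j}{m_j}\nabla^2\cM_j(\est j),\\
E'&=\int_0^1\nabla^2\cW_b(\beta_0+t\Delta_{b-1})\,dt-\frac{w_b}{m_b}\nabla^2\cM_b(\est{b-1}).
\end{align*}
Step~1 yields
\[
\dn{A-N_bH}\le\epsilon N_b,\qquad
\dn{E_j}\le2\epsilon n_j,\qquad
\dn{E'}\le2\epsilon w_b/\sqrt{\gamma_b}\le2\epsilon\sqrt{N_bN_{b-1}} .
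\]
The three original terms are bounded as before, using \eqref{eq:sum} with $\epsilon n_j$ in place of $d_j$. The new term is at most $2\epsilon N_b\rho_b^2$ in absolute value, because $\rho_{b-1}\sqrt{N_{b-1}}\le\rho_b\sqrt{N_b}$. Since $(4+\frac12+2)\epsilon<\kappa/60$, condition \eqref{eq:loc} holds, and Lemma~\ref{lem:loc} gives $\dn{\Delta_b}\le\rho_b$.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:ex}}

Here $g(\theta)=\theta^2/2$, so both assumptions hold. The two expressions in \eqref{eq:dold} have orders $t^{-2}\log t$ and $t^{-1}\log t$. The tuning parameters $\lambda_1$ and $\lambda_2$ have exact orders $t^{-2}\sqrt{\log t}$ and $t^{-3}\sqrt{\log t}$.

Let $G_b$ and $G_b'$ be the averages of $x_ix_i^\top$ at time $b$ on the master and on the other machine. Then
\[
G_1-I=O_P(t^{-2}),\quad G_1'-I=O_P(t^{-2}),\quad G_2-I=O_P(t^{-1/2}),\quad G_2'-I=O_P(t^{-3}),
\]
and $S_b/N_b=O_P(N_b^{-1/2})$. The optimality condition for $\est0$ gives $\Delta_0=o_P(1)$. The condition for $\est1$ reads
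\[
G_1\Delta_1=-\lambda_1z-S_1/N_1+\tfrac12(G_1-G_1')\Delta_0=-\lambda_1z+o_P(\lambda_1),
\]
where $z$ is a subgradient of $\|\cdot\|_1$ at $\est1$. Thus $\Delta_1=o_P(1)$. With probability tending to one, the first coordinate of $z$ therefore equals $1$, and $\lambda_1/2\le\|\Delta_1\|_2\le2\lambda_1$.

The optimality condition for $\est2$ is
\[
(n_1G_1+n_2G_2)\Delta_2=w_2(G_2-G_2')\Delta_1+w_1(G_1-G_1')\Delta_1-S_2-N_2\lambda_2z'
\]
with $\|z'\|_\infty\le1$. Dividing by $w_2$, we obtain
\[
\{I+o_P(1)\}\Delta_2=(G_2-I)\Delta_1+O_P(\lambda_2).
\]
The direction $u:=\Delta_1/\|\Delta_1\|_2$ is independent of $G_2$, so $t\,u^\top G_2u$ has the $\chi^2_t$ distribution. Hence $\sqrt t\,u^\top(G_2-I)u$ converges in law to $N(0,2)$. With probability tending to one,
\[
\frac{\|(G_2-I)\Delta_1\|_2}{\lambda_2}\ge\frac{\lambda_1}{2\lambda_2\sqrt t}\,\big|\sqrt t\,u^\top(G_2-I)u\big| .
\]
The ratio $\lambda_1/\lambda_2$ has exact order $t$, so the right side tends to infinity in probability. The same is then true of $\|\Delta_2\|_2/\lambda_2$.
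\hfill$\Box$

\end{document}
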